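# Optimal Deployment Complexity for Performative Prediction with Unknown Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deployed decision changes the data, the gradient of the risk has a component that can only be measured by deploying other decisions. The trust-region method PTRO of Du, Xie and Dong measures it without a response model. In dimension $d$, it reaches an $\epsilon$-stationary point after $O(d\epsilon^{-2})$ deployments.

We determine how far this count can be reduced when individuals best respond, with unknown and arbitrarily heterogeneous costs. The answer depends on the known loss. If the loss sees the data through $k$ linear statistics, then $d$ can be replaced by
$$r=\min\{d,\ k^2\epsilon^{-2},\ k\epsilon^{-4}\}.$$
For $d\ge\epsilon^{-2}$, it cannot be replaced by anything smaller, up to logarithms of the sample budget. Thus logistic loss admits a dimension-free guarantee, while PTRO's deployment count is nearly optimal for full-rank losses. For losses affine in the data, the optimal costs are $\Theta(\epsilon^{-2})$ deployments and $\Theta(\epsilon^{-6})$ samples.

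The main lower bound uses Nash's isometric embedding theorem to build a best-responding population whose distribution conceals the direction of descent.

## 1 Introduction

People adapt to the rules that score them, so the data available to a learner depend on its own decision. In performative prediction [1], a decision $x$ induces a distribution $D(x)$, and the objective is
$$PR(x)=R(x,x),\qquad R(x_1,x_2)=\mathbb E_{z\sim D(x_2)}[\ell(z;x_1)].$$
The goal is an $\epsilon$-stationary point ($\epsilon$-SP), meaning $\|\nabla PR(x)\|\le\epsilon$.

Du, Xie and Dong [2] obtain $\nabla_{x_1}R$ from the known loss and estimate $\nabla_{x_2}R$ with $d$ perturbed deployments per iteration. They suggest two ways to lower this cost: assume that the response depends on a low-dimensional summary of $x$, or reuse earlier deployments. They also ask for more deployment-efficient estimators that do not need a fully specified response model.

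A standard behavioral assumption that specifies no parametric model is that each individual maximizes a score minus a private cost [3, 4]. Such a response may depend on all $d$ coordinates of $x$. This leads to our question: *How many deployments are needed when individuals best respond, but their costs are unknown?*

Each best response has a symmetric Jacobian, so the effect of a perturbation in one direction carries information about other directions. However, the learner receives fresh samples after each deployment and never sees how a given individual moves. We determine how much of the symmetry remains usable.

- We give an estimator that replaces $d$ by $r=\min\{d,k^2\epsilon^{-2},k\epsilon^{-4}\}$ in both the deployment and sample bounds of PTRO. Here $k$ is the rank of the loss as a function of the data.
- We prove a nearly matching deployment lower bound in all three regimes. It applies to every randomized learner, with unrestricted reuse of historical data.
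- We show that the factor $r$ is caused by curvature of the loss in the data. For affine losses it disappears, and we obtain tight deployment and sample bounds.

## 2 Related work

For general smooth responses, randomized differences achieve $O(d^2\epsilon^{-6})$ samples [5, 6, 7]. Xia and Yuan [8] prove that finding a stationary point of a smooth function $f$ on $\mathbb R^d$ takes $\Omega(d\epsilon^{-2})$ exact values in high dimension. This gives a deployment lower bound for an affine loss, by letting $D(x)$ be the point mass at $f(x)e_1$. That response is not a best response, and our upper bounds show that the distinction matters. Table 1 compares the results. Appendix A credits the techniques we use.

**Table 1.** Total cost of finding an $\epsilon$-SP. Lower bounds assume sufficiently large $d$.

| Source | Response | Loss | Deployments | Samples |
|---|---|---|---|---|
| PTRO [2] | general | general | $O(d\epsilon^{-2})$ | $O(d^3\epsilon^{-6})$ |
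| Chayti et al. [7] | general | general | $O(d^2\epsilon^{-2})$ | $O(d^2\epsilon^{-6})$ |
| From Xia and Yuan [8] | general | affine | $\Omega(d\epsilon^{-2})$ | unlimited |
| Theorems 1 and 2 | best response | rank $k$ | $\widetilde\Theta(r\epsilon^{-2})$ | $O(r^3\epsilon^{-6})$ |
| Theorem 3 | best response | affine | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-6})$ |

## 3 Problem Setup

**Objective.** Decisions lie in the open unit ball $\mathcal X\subset\mathbb R^d$. One constant $B\ge1$ bounds all regularity parameters.

**Assumption 1 (Regularity).** The functions $PR$, $\ell(z;\cdot)$ and $R(x_1,\cdot)$ have $B$-Lipschitz gradients. For all $x_1,x_2\in\mathcal X$ and $z\sim D(x_2)$,
$$\mathbb E\,\ell(z;x_1)^2\le B^2,\qquad \mathbb E\|\nabla_x\ell(z;x_1)-\nabla_{x_1}R(x_1,x_2)\|^2\le B^2.$$
Moreover, $PR(x)\ge PR(0)+1/B$ whenever $\|x\|\ge1/2$.

These are the conditions of [2], except that the last one replaces their assumption that all queried points remain feasible. As in [2], $\nabla PR(x)=\nabla_{x_1}R(x,x)+\nabla_{x_2}R(x,x)$.

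**Deployment and sampling.** In one deployment, the learner chooses $x\in\mathcal X$ and draws any number of independent samples from $D(x)$. It knows $\ell$ and $B$, retains all samples, and has unlimited computation. It *solves* a class of problems if, on every instance, it outputs an $\epsilon$-SP with probability at least $2/3$.

**Problem scope: best responses and the rank of the loss.**

**Assumption 2 (Best response).** $D(x)$ is the law of
$$z_\omega(x)=\arg\max_{z\in\mathbb R^d}\{\langle x,z\rangle-c_\omega(z)\},\qquad\omega\sim P,$$
where $P$ and the costs $c_\omega$ are unknown. Each $z_\omega$ is continuously differentiable with Jacobian $\|J_\omega(x)\|\le B$, and $\mathbb E\|z_\omega(x)\|^4\le B^4$.

By the envelope theorem, $z_\omega$ is the gradient of the individual's optimal utility. Hence $J_\omega$ is symmetric.

**Assumption 3 (Rank $k$).** For each $x$, we have $\ell(z;x)=\lambda_x(A(x)^\top z)$, where $A(x)\in\mathbb R^{d\times k}$ has orthonormal columns, $\nabla\lambda_x$ is $B$-Lipschitz, and $\|\nabla\lambda_x(0)\|\le B$.

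Let $\mathcal P_B(d,k)$ denote the class satisfying Assumptions 1–3. Let $\mathcal P_B^{\rm aff}(d)\subset\mathcal P_B(d,1)$ be the subclass with $\ell(z;x)=\langle a(x),z\rangle+b(x)$.

A loss that depends on $z$ through the score $\langle x,z\rangle$ has rank one. The proof of Theorem 1 is unchanged if $\lambda_x$ also depends on an observed immutable label, so it covers logistic loss. A weighted squared distance between $x$ and $z$ has the rank of its weight matrix. Example 1 of [2] has an affine loss and a best-responding population.

## 4 Response-Subspace Estimation

### 4.1 Locating the response gradient

Fix $x$ and write $A=A(x)$. Symmetry gives
$$\nabla_{x_2}R(x,x)=\mathbb E\big[J_\omega(x)A\,\nabla\lambda_x(A^\top z_\omega(x))\big].$$
Only the product $J_\omega A$ appears, and it describes how individuals move under perturbations in the range of $A$. We cannot evaluate this formula, because samples from different deployments are not paired. We instead use these perturbations to find a subspace that nearly contains the response gradient, and take finite differences inside it.

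### 4.2 The algorithm

Let $\sigma=c_B\epsilon$ for a sufficiently small constant $c_B>0$. Set
$$n=\big\lceil\min\{d,k^2\sigma^{-2},k\sigma^{-4}\}\big\rceil,\qquad m=\lceil n^2\sigma^{-4}\rceil.$$
Every batch below has $m$ samples.

**Algorithm 1 (Gradient estimate at $x$).**

1. Draw a base batch from $D(x)$.
2. If $n=d$, set $S=\mathbb R^d$. Otherwise, for $i=1,\dots,n$:
   - Draw $\theta_i$ uniformly from the unit sphere of $\mathbb R^k$.
   - Draw a batch from $D(x+\sigma A\theta_i)$, and call its first sample $z_i$.
   - Let $\widehat q_i$ be the average of $\langle\nabla\lambda_x(A^\top z),\theta_i\rangle z$ over this batch, minus its average over the base batch.

   Set $S=\operatorname{span}\{z_i,\widehat q_i:i\le n\}$.
3. With fresh batches, estimate the derivatives of $R(x,\cdot)$ at $x$ along an orthonormal basis of $S$, using forward differences of step $\sigma/\sqrt n$.
4. Return the resulting vector of $S$ plus the base-batch average of $\nabla_x\ell(z;x)$.

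We run gradient descent from $0$ with these estimates and step size $1/B$. After $K=\lceil30B^2\epsilon^{-2}\rceil$ steps, we output a uniformly random one of the first $K$ iterates. The run is aborted if an iterate has norm at least $1/2$.

## 5 Complexity results

Throughout, $1\le k\le d$ and $r=\min\{d,k^2\epsilon^{-2},k\epsilon^{-4}\}$.

### 5.1 Losses of rank $k$

**Theorem 1 (Upper bound).** For every $B\ge1$ and $\epsilon\in(0,1)$, the method of Section 4 solves $\mathcal P_B(d,k)$ with $O(r\epsilon^{-2})$ deployments and $O(r^3\epsilon^{-6})$ samples. The constants depend only on $B$.

**Theorem 2 (Lower bound).** There are absolute constants $B_0,c>0$ with the following property. Suppose
$$B\ge B_0,\qquad\epsilon\le c,\qquad d\ge\epsilon^{-2},\qquad r\le N\le e^{c/\epsilon}.$$
Every learner that solves $\mathcal P_B(d,k)$ with at most $N$ samples needs at least
$$\frac{c\,r\,\epsilon^{-2}}{\log^4N}$$
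deployments. This holds for one fixed loss, quadratic in $z$, and for populations in which every $J_\omega(x)$ is positive definite with condition number at most $3$.

Take $N$ to be the sample budget of Theorem 1. The bounds then match up to a factor $\log^4(r/\epsilon)$, unless $r$ is exponential in $1/\epsilon$.

**Dimension dependence.** When $d$ is large, the optimal number of deployments is $\widetilde\Theta(k^2\epsilon^{-4})$ for $k\le\epsilon^{-2}$ and $\widetilde\Theta(k\epsilon^{-6})$ for $k\ge\epsilon^{-2}$. Once $r=d$, best-response structure and historical data together improve PTRO's deployment count by at most logarithmic factors.

**Idea of the lower bound.** Give each individual the optimal utility $\langle\gamma,\Theta(x)\rangle$ plus a common convex quadratic, where $\gamma$ is Gaussian. The covariance of the response is then the Riemannian metric induced by the map $\Theta$. The learner observes only this metric.

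We make one block of the metric encode a hard objective. A direct encoding leaks the objective's gradient through the other blocks. An isometric embedding cancels the leak, at the price of variance about $\epsilon^2/k^2+\epsilon^4/k$ in every direction that must remain hidden. Since the total variance is bounded, about $r$ directions can be hidden. Each of about $\epsilon^{-2}$ stages forces a new search among them.

### 5.2 Affine losses

**Theorem 3.** The class $\mathcal P_B^{\rm aff}(d)$ can be solved with $O(\epsilon^{-2})$ deployments and $O(\epsilon^{-6})$ samples, with constants depending only on $B$.

Conversely, there are absolute constants $B_0,c,C>0$ such that the following holds for $B\ge B_0$, $\epsilon\le c$ and $d\ge C\epsilon^{-2}\log(1/\epsilon)$. Solving this class requires $c\epsilon^{-2}$ deployments even with unlimited samples, and $c\epsilon^{-6}$ samples even with unlimited deployments.

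Thus, passing from an affine loss to a quadratic function of a single statistic raises the deployment exponent from $2$ to $4$.

## 6 Conclusion

For best-responding populations, the rank and curvature of the known loss determine how much of PTRO's deployment cost can be removed. The response itself need not be low-dimensional.

Several questions remain. We have not determined the optimal sample complexity for nonlinear losses. Our lower bounds are worst-case over losses of a given rank, so a particular loss, such as logistic loss, may be easier. Finally, the upper bounds require the learner to know how $x$ enters the utility. They do not cover the utility with an unknown sensitivity matrix used in the experiments of [2].

## References

[1] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[2] S. Du, M. Xie, R. Dong. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492.

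[3] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS, 2016.

[4] J. Dong, A. Roth, Z. Schutzman, B. Waggoner, Z. S. Wu. Strategic classification from revealed preferences. EC, 2018.

[5] Y. Hikima, A. Takeda. Zeroth-order gradient estimators for stochastic problems with decision-dependent distributions. arXiv:2510.24929.

[6] C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.

[7] E. M. Chayti, A. Mirrokni, M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871.

[8] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[9] Z. Izzo, J. Zou, L. Ying. How to learn when data gradually reacts to your model. arXiv:2112.07042.

[10] G. Farina, J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

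[11] J. Domke. Implicit differentiation by perturbation. NeurIPS, 2010.

[12] B. Scellier, Y. Bengio. Equilibrium propagation. Frontiers in Computational Neuroscience, 2017.

[13] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[16] J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. ICML, 2024.

[17] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

[18] J. Nash. The imbedding problem for Riemannian manifolds. Annals of Mathematics, 1956.

[19] M. Ledoux. The Concentration of Measure Phenomenon. AMS, 2001.

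# Appendix

## A Background

### A.1 Related Work

**Performative optimization.** Izzo et al. [9] reduce dimension dependence by assuming that the population reacts to a low-dimensional statistic. Our rank condition concerns the loss, so the learner can check it. Farina and Perdomo [10] give nearly tight deployment bounds for performative stability, a target that does not involve $\nabla_{x_2}R$.

**Gradient estimation.** Obtaining a gradient from one perturbation of an optimization problem is the idea behind [11, 12]. The upper bound in Theorem 3 is an application of it. For a nonlinear loss, that approach would need a different perturbation for each individual. Algorithm 1 avoids this by combining the spherical identity of [13] with Maurey's sampling argument [14].

**Lower bounds.** Our hard objective is a variant of the chain of Carmon et al. [15]. It follows Xia and Yuan [8] in using two hidden frames, one to order the stages and one to make each stage expensive. The new step is to realize the objective through best responses while hiding its gradient from a learner that sees entire data vectors. The exponent $6$ in Theorem 3 also occurs in stochastic bilevel optimization, under different oracles [16, 17].

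### A.2 External Results

**Nash's theorem [18].** Every compact $C^\infty$ Riemannian manifold admits a $C^\infty$ isometric embedding into some Euclidean space.

**Concentration on the sphere [19].** Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $F$ be $1$-Lipschitz. For an absolute constant $c>0$,
$$\mathbb P(F(u)>\mathbb EF(u)+s)\le2e^{-cns^2}.\tag{1}$$

## B Estimator Construction

In this appendix, $C$ depends only on $B$.

### B.1 Estimator accuracy

**Lemma 1 (Response subspace).** Let $\|x\|<1/2$, $\sigma\le1/4$ and $g=\nabla_{x_2}R(x,x)$. The subspace in Algorithm 1 satisfies $\mathbb E\operatorname{dist}(g,S)^2\le C\sigma^2$.

*Proof.* We may assume $n<d$. For an individual $\omega$ and $t\in\mathbb R^k$ with $\|t\|\le\sigma$, put
$$Z(t)=z_\omega(x+At),\qquad X(t)=\nabla\lambda_x(A^\top Z(t)).$$
Both maps are $C$-Lipschitz and have fourth moments at most $C$. Differentiating under the expectation and using symmetry,
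$$\nabla_{x_2}R(x,x+At)=\mathbb E[J_\omega(x+At)^\top AX(t)]=\mathbb E[Z'(t)X(t)],$$
where $Z'$ is the Jacobian of $Z$. By Assumption 1, it follows that $\|g-\mathbb E[Z'(t)X(0)]\|\le C\sigma$.

By the divergence theorem, the average of $Z'$ over the ball of radius $\sigma$ is $(k/\sigma)\mathbb E_\theta[Z(\sigma\theta)\theta^\top]$. Therefore
$$\bar g:=\frac k\sigma\,\mathbb E\big[\langle X(0),\theta\rangle Z(\sigma\theta)\big]\qquad\text{satisfies}\qquad\|\bar g-g\|\le C\sigma.\tag{2}$$
We exhibit two vectors of $S$ that approximate $\bar g$. The learner does not need to know their coefficients. Let $\omega_i$ be the individual who produced $z_i$. The pairs $(\omega_i,\theta_i)$ are i.i.d., with $\omega_i$ independent of $\theta_i$.

*First approximation.* The empirical version of (2) over these pairs lies in $S$ and is unbiased. Since $\mathbb E\theta\theta^\top=I/k$, its mean squared error is at most
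$$\frac{k^2}{n\sigma^2}\,\mathbb E\big[\langle X(0),\theta\rangle^2(\|Z(0)\|+B)^2\big]\le\frac{Ck}{n\sigma^2}.$$
This proves the lemma when $n\ge k\sigma^{-4}$.

*Second approximation.* Define
$$q(\theta)=\mathbb E_\omega\big[\langle X(\sigma\theta),\theta\rangle Z(\sigma\theta)-\langle X(0),\theta\rangle Z(0)\big].$$
Then $\|q(\theta)\|\le C\sigma$. Since $\mathbb E\theta=0$,
$$\bar g=\frac k\sigma\,\mathbb E\big[\langle X(0)-X(\sigma\theta),\theta\rangle Z(\sigma\theta)+q(\theta)\big].$$
The bracket has second moment at most $C\sigma^2$, so the empirical version has mean squared error at most $Ck^2/n$. Replacing $q(\theta_i)$ by $\widehat q_i$ gives a vector of $S$. Because $\mathbb E\|\widehat q_i-q(\theta_i)\|^2\le C/m$ and $n\ge k$, this replacement has mean squared size at most $Ck^2/(m\sigma^2)\le C\sigma^2$. This proves the lemma when $n\ge k^2\sigma^{-2}$. ∎

### B.2 Proof of Theorem 1

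In Step 3, each difference quotient has bias at most $B\sigma/(2\sqrt n)$ and variance at most $2B^2n/(m\sigma^2)$. There are at most $2n$ of them, so their total mean squared error is at most $C\sigma^2$. The direct gradient has mean squared error at most $B^2/m$. With Lemma 1, the returned estimate $\widehat g$ satisfies
$$\mathbb E\|\widehat g-\nabla PR(x)\|^2\le C\sigma^2\le\frac1{6K},\tag{3}$$
provided $c_B$ is small enough.

Let $g_i=\nabla PR(x_i)$. By Markov's inequality, with probability at least $5/6$ the executed steps satisfy $\sum_i\|\widehat g_i-g_i\|^2\le1$. Work on this event. For $0\le\eta\le1/B$, as long as the segment stays in $\mathcal X$, smoothness gives
$$PR(x_i-\eta\widehat g_i)\le PR(x_i)-\frac\eta2\|g_i\|^2+\frac\eta2\|\widehat g_i-g_i\|^2.$$
Thus $PR\le PR(0)+1/(2B)$ along the polygonal path of the iterates. By Assumption 1, the path never reaches norm $1/2$, and the run is not aborted.

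Summing with $\eta=1/B$ and using $|PR|\le B$ gives $\sum_{i<K}\|g_i\|^2\le5B^2$. At most one sixth of these iterates have $\|g_i\|>\epsilon$, so the success probability is at least $2/3$. Each iteration uses $O(n)$ deployments and $O(nm)$ samples, and $n=O(r)$. ∎

### B.3 Upper bound in Theorem 3

Write $a=a(x)$, so $\|a\|\le B$. Symmetry gives $\nabla_{x_2}R(x,x')=\mathbb E[J_\omega(x')]a$. Hence
$$\frac{\mathbb Ez_\omega(x+\sigma a)-\mathbb Ez_\omega(x)}\sigma=\frac1\sigma\int_0^\sigma\nabla_{x_2}R(x,x+sa)\,\mathrm ds.$$
The right side is within $B^2\sigma$ of $\nabla_{x_2}R(x,x)$. Estimate the two means and the direct gradient using $\lceil\sigma^{-4}\rceil$ samples at each of the two deployments. This gives (3), and the preceding descent argument applies. ∎

## C Proofs for Lower Bounds

All constants in this appendix are absolute. Derivative tensors are measured in operator norm.

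### C.1 The hard objective

For a sufficiently small $\delta>0$, use scaled coordinates
$$x/\delta=(t,w,y)\in\mathbb R^k\times\mathbb R^{d_w}\times\mathbb R^{d_y}.$$
Derivatives are taken in these coordinates unless written $\nabla_x$. Let $T=\lfloor c_1\delta^{-2}\rfloor$, where $c_1\le1/8$ is fixed below, and suppose $d_w,d_y\ge2T$.

Take orthonormal frames $u_1,\dots,u_T\in\mathbb R^{d_y}$ and $v_1,\dots,v_T\in\mathbb R^{d_w}$. Write
$$s_j=\langle u_j,y\rangle,\qquad p_j=\langle v_j,w\rangle,\qquad s_0=4,\qquad\rho=\tfrac12\|t\|^2.$$
Fix a $C^\infty$ function $h$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $h'>0$ on $(0,1)$. For a small constant $\beta\in(0,1)$, define
$$
\begin{aligned}
Q&=-\sum_{j=1}^Th(s_{j-1}-3)\,h\Big(\frac{s_j-1}4\Big),\\
\phi_j&=h(3-s_j)\;h\Big(1-\sum_{i<j}h(4-s_i)^2\Big)\;h(4-\|t\|^2-\|w\|^2),\\
\chi_j&=\phi_j\;h\Big(\frac{8p_j}\beta-1\Big)\;h\Big(\frac{s_j+2}5\Big),\\
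\psi&=-\beta\sum_{j=1}^T\phi_j\,(p_j+\beta\chi_j).
\end{aligned}
$$
The chain $Q$ is flat in $s_j$ near zero. The term $\chi_j$ supplies the missing slope, but only after $w$ is aligned with $v_j$. We use three facts.

**(F1)** If $\phi_j\ne0$, then $s_j<3$ and $s_i>3$ for all $i<j$. So at most one $\phi_j$ is nonzero at any point. Where $\phi_j=0$, all derivatives of $\phi_j$, $\chi_j$ and $\rho\phi_j$ vanish, because $h$ is flat at its zeros.

**(F2)** The functions $\phi_j,\chi_j,\rho\phi_j,\psi$ and their first three derivatives are bounded by a constant depending only on $\beta$. Also $|\psi|,\|\nabla\psi\|\le C_1\beta$, with $C_1$ independent of $\beta$.

To check this, let $E=\sum_{i<j}h(4-s_i)^2$. Only the region where $E\le1$ and $\|(t,w)\|\le2$ matters. There $\|\nabla E\|^2\le CE\le C$. The higher derivatives of $E$ are diagonal in the frame $(u_i)$, with bounded entries. The product and chain rules, with (F1), give the bounds.

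**(F3)** We have $-T\le Q\le0$, $\partial_{s_j}Q\le0$, $\|\nabla Q\|\le C\sqrt T$ and $\|\nabla^2Q\|,\|\nabla^3Q\|\le C$. The derivative bounds hold because each $s_j$ occurs in at most two summands.

**Lemma 2 (Stationarity requires the last direction).** The constants $\beta$, $\mu\in(0,1)$ and $c_1$ can be chosen so that the following holds. Let $f$ be even in $t$, with $\|\nabla^2f\|\le C_2$ for some $C_2\ge1$. Suppose that, for some $\vartheta\in[0,1]$,
$$f=\text{constant}+Q+\psi+\tfrac\vartheta2\psi^2\qquad\text{on }\{t=0\}.$$
For $M\ge1/\delta$ and $\alpha\ge2C_2$, put
$$\mathcal R(x)=M^{-2}\Big[f+\tfrac\alpha2\|t\|^2+\tfrac12\|w\|^2+\tfrac\mu2\|y\|^2\Big]+h(16\|x\|^2-1).$$
Then $\|\nabla_x\mathcal R(x)\|\ge\mu/(2M^2\delta)$ whenever $s_T<4$. Moreover, $\mathcal R(x)\ge\mathcal R(0)+3/4$ whenever $\|x\|\ge1/2$.

*Proof.* Let $c_0=\min_{[1/5,4/5]}h'$ and $\mu=c_0\beta^2/30$, with $\beta$ sufficiently small. In particular, $1+\vartheta\psi\in[1/2,2]$. Let $F(w,y)$ be the bracket at $t=0$. We first show that $\|\nabla F\|\ge\mu$ when $s_T<4$.

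If $\|w\|\ge1$, then $\|\nabla_wF\|\ge1-2C_1\beta\ge\mu$. Otherwise, let $j$ be the first index with $s_j<4$. If $s_j\ge2$, then
$$\partial_{s_j}F\le-c_0/4+2C_1\beta+4\mu\le-\mu.$$
If $s_j<2$, then $\phi_j=1$ and $\nabla\phi_j=0$. There are three cases.

- If $p_j\le\beta/4$, then $\partial_{p_j}F\le p_j-\beta/2\le-\beta/4\le-\mu$.
- If $s_j\le-1$, then $\partial_{s_j}F\le\mu s_j\le-\mu$.
- Otherwise, $\partial_{s_j}F\le2\mu-c_0\beta^2/10=-\mu$.

Now consider $M^2\mathcal R$. Its last term has gradient $\varpi\,(t,w,y)$, where $\varpi\ge0$, and $\varpi=0$ for $\|x\|\le1/4$. Since $f$ is even in $t$, we have $\|\nabla_tf\|\le C_2\|t\|$. Hence $\|\nabla_t(M^2\mathcal R)\|\ge C_2\|t\|$, which is at least $\mu/2$ unless $\|t\|<\mu/(2C_2)$.

In the remaining case, $\nabla_{w,y}(M^2\mathcal R)$ is within $\mu/2$ of $\nabla F+\varpi\,(w,y)$. If $\varpi=0$, this vector has norm at least $\mu$. If $\varpi>0$, then $\|(w,y)\|\ge1/(8\delta)$. Its norm is then at least $\mu/(8\delta)-C\sqrt T\ge\mu$, for small $c_1$ and $\delta$. Rescaling proves the gradient bound.

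Finally, the bracket is at least $f(0,w,y)\ge f(0)-T-1$. For $\|x\|\ge1/2$, this gives $\mathcal R(x)-\mathcal R(0)\ge1-(T+1)/M^2\ge3/4$. ∎

Both hard losses will contain the term
$$b(x)=M^{-2}\Big[C_2\|t\|^2+\tfrac12\|w\|^2+\tfrac\mu2\|y\|^2\Big]+h(16\|x\|^2-1).\tag{4}$$
It does not depend on the frames. Since $M\delta\ge1$, it is bounded on $\mathcal X$ together with its first two $x$-derivatives.

### C.2 Sequential discovery

Draw the two frames independently and uniformly. Call a decision *$j$-early* if $s_i\le1$ for all $i\ge j$. Say that it *opens lock $j$* if $\|w\|<2$ and $p_j>\beta/8$. Neither condition involves $t$.

Define the *$j$-truncation* of the functions in Appendix C.1 by the following changes:

- Delete the summands of $Q$ with index at least $j$.
- Set $\phi_i=0$ for $i>j$ and $\chi_i=0$ for $i\ge j$.
- Replace $h(3-s_j)$ by $1$ in $\phi_j$.

The truncated functions involve only $u_{<j}$ and $v_{\le j}$. The vector $v_j$ appears only in the summand $-\beta\phi_jp_j$ of $\psi$. At a $j$-early decision that does not open lock $j$, truncation changes no value or derivative.

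**Lemma 3 (Simulation).** Suppose that no decision with $s_T\le1$ is an $\epsilon$-SP. Let $D_j(x)$ be laws that depend on the frames only through $u_{<j},v_{\le j}$. Suppose they equal the sampling law at every $j$-early decision that does not open lock $j$.

Consider a learner making at most $TL$ decisions, including its output. Divide these into stages of $L$ decisions, and simulate the learner by answering with $D_j$ in stage $j$. Its true success probability is at most
$$2T^2L\,e^{-cd_y\delta^2}+\sum_{j=1}^T\mathbb P_{\rm sim}(\text{lock }j\text{ is opened in stage }j).\tag{5}$$

*Proof.* Given $u_{<j}$, the simulated decisions in stage $j$ are independent of $u_{\ge j}$. Each of these vectors is uniform on the unit sphere of a subspace of dimension at least $d_y/2$. Since $\|y\|<1/\delta$, inequality (1) and a union bound show that the first term bounds the probability that some decision is not early for its stage.

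Couple the true and simulated runs until a decision is not early or opens the lock of its stage. If this never happens, the runs have the same output. That output has $s_T\le1$ and is not an $\epsilon$-SP. ∎

### C.3 A best-responding population that hides the gradient

**Parameters.** Work under the hypotheses of Theorem 2. Replacing $k$ by $\min\{k,\lfloor d/3\rfloor\}$ shrinks the class and leaves $r$ unchanged, so assume $k\le d/3$. Set
$$\Lambda=5\sqrt{\log N},\qquad\delta=\frac{8\epsilon\Lambda^2}\mu,\qquad M=\frac\Lambda\delta=\frac\mu{8\epsilon\Lambda},$$
$$\tau_1=\frac1k,\qquad\tau_2=\frac1{\sqrt kM},\qquad\tau^2=\tau_1^2+\tau_2^2,\qquad d_w=\Big\lfloor\min\Big\{\frac d3,\frac{M^2}{\tau^2}\Big\}\Big\rfloor,$$
and $d_y=d-k-d_w\ge d/3$.

Choosing $c$ small in Theorem 2 makes $\delta$ as small, and $N\ge r\ge\epsilon^{-2}$ as large, as needed. The ratio $M^2/\tau^2$ is within a factor of two of $\min\{k^2M^2,kM^4\}$. Consequently,
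$$d_w,d_y\ge2T,\qquad\frac{c\,r}{\Lambda^4}\le d_w\le r,\qquad T\ge\frac{c}{\epsilon^2\Lambda^4},\qquad M^2,k,T\le N.\tag{6}$$

Below, $\mathrm df\,\mathrm dg$ denotes the symmetric matrix $\frac12(\nabla f\nabla g^\top+\nabla g\nabla f^\top)$. For a vector-valued map, write $|\mathrm d\Theta|^2=\sum_i(\mathrm d\Theta_i)^2$. Put
$$a_1=M+\psi/M,\qquad a_0=\sqrt{M^2+2Q}.$$

**Lemma 4 (Isometric cancellation).** There is a smooth map $\Theta$ with at most $CN$ components, and a constant $K_0$, such that $\Sigma:=|\mathrm d\Theta|^2$ equals
$$
\begin{aligned}
\Sigma={}&\frac{a_1^2}k|\mathrm dt|^2+\frac1k|\mathrm d(a_0t)|^2+(\mathrm d\rho)^2\\
&+K_0\tau^2\Big(|\mathrm dw|^2+\sum_j\big[(\mathrm d\phi_j)^2+(\mathrm d\chi_j)^2+(\mathrm d(\rho\phi_j))^2\big]\Big).
\end{aligned}\tag{7}
$$
For $x\in\mathcal X$, we have $\operatorname{tr}\Sigma\le CM^2$. For every vector $\gamma$, the function $G=\langle\gamma,\Theta\rangle$ satisfies $\|\nabla^2G\|,\|\nabla^3G\|\le C\|\gamma\|_\infty$ there.

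The point of (7) is that it contains the value of $\psi$, through $a_1$, but does not contain $\mathrm d\psi$.

*Proof. Step 1: two fixed embeddings.* For $\zeta\in\mathbb R^4$, let
$$P_1(\zeta)=-\beta\zeta_2(\zeta_1+\beta\zeta_3),\qquad P_2(\zeta)=-\beta\zeta_4(\zeta_1+\beta\zeta_3).$$
With $\pi_j=(p_j,\phi_j,\chi_j,\rho\phi_j)$, we have $\psi=\sum_jP_1(\pi_j)$ and $\rho\psi=\sum_jP_2(\pi_j)$.

Multiply $(\mathrm dP_1)^2$ and $2\,\mathrm dP_1\mathrm dP_2$ by a smooth cutoff equal to $1$ on $[-2,2]^4$ and supported in $(-3,3)^4$. Extend the results with period $8$, and call them $E_1,E_2$. For a large constant $K_0$, each $K_0I-E_l$ is a smooth Riemannian metric on the torus $\mathbb R^4/8\mathbb Z^4$.

Nash's theorem gives smooth periodic maps $W_l:\mathbb R^4\to\mathbb R^{n_0}$ with
$$|\mathrm dW_l|^2=K_0I-E_l,\qquad l=1,2.$$
The two metrics do not depend on $d,k,\epsilon,N$ or the frames. Hence $n_0$ and the bounds on the first three derivatives of $W_l$ are absolute constants.

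Where $\phi_j\ne0$, we have $\pi_j\in[-2,2]^4$. Where $\phi_j=0$, (F1) gives $\pi_j=(p_j,0,0,0)$ and $\mathrm d\pi_j=(\mathrm dp_j,0,0,0)$. The $(1,1)$ entries of $E_1$ and $E_2$ vanish at such points, since $\partial_1P_1=-\beta\zeta_2$. It follows that
$$
\begin{aligned}
\sum_j|\mathrm d(W_1\circ\pi_j)|^2&=K_0\sum_j|\mathrm d\pi_j|^2-(\mathrm d\psi)^2,\\
\sum_j|\mathrm d(W_2\circ\pi_j)|^2&=K_0\sum_j|\mathrm d\pi_j|^2-2\,\mathrm d\psi\,\mathrm d(\rho\psi).
\end{aligned}\tag{8}
$$

*Step 2: the map.* Let $w^\perp=w-\sum_jp_jv_j$, and define
$$\Theta=\Big(\frac{a_1t}{\sqrt k},\ \ \frac{a_0t}{\sqrt k},\ \ \frac\psi k-\rho,\ \ \big(\tau_lW_l(\pi_j)\big)_{l\le2,\,j\le T},\ \ \tau\sqrt{K_0}\,w^\perp\Big).$$
It has $2k+1+2n_0T+d_w\le CN$ components. The first and third blocks contribute, respectively,
$$\frac{a_1^2}k|\mathrm dt|^2+\frac2k\,\mathrm d\psi\,\mathrm d\rho+2\tau_2^2\,\mathrm d\psi\,\mathrm d(\rho\psi)$$
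and
$$\tau_1^2(\mathrm d\psi)^2-\frac2k\,\mathrm d\psi\,\mathrm d\rho+(\mathrm d\rho)^2.$$
Their middle terms cancel each other. By (8), the fourth block cancels the other two terms containing $\mathrm d\psi$. Finally, $\sum_j(\mathrm dp_j)^2+|\mathrm dw^\perp|^2=|\mathrm dw|^2$. This proves (7).

*Step 3: bounds.* By (F3) and $T\le M^2/8$,
$$\|\nabla a_0\|\le C,\qquad\|\nabla^2a_0\|,\|\nabla^3a_0\|\le C/M.$$
Also $\|t\|\le M$ and $\tau^2d_w\le M^2$. Together with (F1) and (F2), these give $\operatorname{tr}\Sigma\le CM^2$.

In $G$, the first two blocks give $a_1$ and $a_0$ times linear forms in $t$ of norm at most $\|\gamma\|_\infty$. Their second and third derivatives are at most $C\|\gamma\|_\infty$. For $a_0$ this follows from the bounds just stated. For $a_1$ it follows from (F2), since $\psi$ is supported on $\|t\|\le2$. The third block is covered by (F2), and the fifth is linear.

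In the fourth block, at most one index has $\phi_j\ne0$, and its contribution is bounded by the chain rule. Every other index contributes a multiple of $v_j^{\otimes2}$ or $v_j^{\otimes3}$, with coefficient at most $C\|\gamma\|_\infty$ in absolute value. By orthonormality, their sum has operator norm at most $C\|\gamma\|_\infty$. ∎

**Lemma 5 (The instance).** For every pair of frames, there is an instance of $\mathcal P_{B_0}(d,k)$ with loss
$$\ell(z;x)=\tfrac12\|z_{1:k}\|^2+b(x)$$
that has the following properties.

1. Every $J_\omega(x)$ is positive definite with condition number at most $3$.
2. No decision with $s_T<4$ is an $\epsilon$-SP.
3. For a constant $\kappa$, the law $D(x)$ is within total variation $N^{-10}$ of $\widetilde D(x)=\mathcal N(\kappa x,M^{-2}\Sigma)$.

*Proof.* Let the individual's type be a standard Gaussian vector $\gamma$, and let $\mathcal E=\{\|\gamma\|_\infty\le\Lambda\}$. Then $\mathbb P(\mathcal E^c)\le CNe^{-\Lambda^2/2}\le N^{-10}$. Define
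$$\Phi_\gamma(x)=\frac\kappa2\|x\|^2+\mathbf 1_{\mathcal E}\,\frac\delta M\,G(x/\delta).$$
Its Hessian in $x$ is $\kappa I+\mathbf 1_{\mathcal E}\Lambda^{-1}\nabla^2G$. By Lemma 4, for a large constant $\kappa$ the eigenvalues lie in $[\kappa/2,3\kappa/2]$.

Assign the cost $c_\gamma(z)=\sup_{x\in\mathcal X}\{\langle x,z\rangle-\Phi_\gamma(x)\}$. By the equality case of Fenchel's inequality, the unique best response is
$$z_\gamma(x)=\nabla_x\Phi_\gamma(x)=\kappa x+\mathbf 1_{\mathcal E}M^{-1}\nabla G.$$
Since $\nabla G\sim\mathcal N(0,\Sigma)$, properties 1 and 3 follow. Moreover, $\mathbb E\|\nabla G\|^4\le3(\operatorname{tr}\Sigma)^2$ gives $\mathbb E\|z_\gamma\|^4\le C$.

Let $f=\frac12\mathbb E\|\nabla_tG\|^2$. Taking the trace of the $t$-block in (7),
$$f=M^2+Q+\psi+\frac{\psi^2}{2M^2}+\rho+\frac{K_0\tau^2}2\sum_j\Big(\|\nabla_t\phi_j\|^2+\|\nabla_t\chi_j\|^2+\|\nabla_t(\rho\phi_j)\|^2\Big).$$
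This function is even in $t$, and its last two terms vanish at $t=0$. By (F1)–(F3), its Hessian is bounded by a constant $C_2\ge1$. Use this constant in (4).

The symmetry $\gamma\mapsto-\gamma$ removes the cross term from $\mathbb E\|z_{1:k}\|^2$. Hence
$$R(x',x)=b(x')+M^{-2}\Big[\tfrac12\kappa^2\Lambda^2\|t\|^2+f-e\Big],\qquad e=\tfrac12\mathbb E\big[\|\nabla_tG\|^2\mathbf 1_{\mathcal E^c}\big].$$
By Lemma 4 and Cauchy–Schwarz, $e$ and its first two derivatives are bounded by
$$C\Big(\mathbb E(\|\nabla G\|+\|\gamma\|_\infty)^4\Big)^{1/2}N^{-5}\le CN^{-4}\le\mu/8.$$
Since $M\delta=\Lambda$, both $R(x',\cdot)$ and $PR$ have bounded Hessians in $x$. The loss has bounded second moment, and its $x$-gradient is deterministic.

Finally, $PR=\mathcal R-M^{-2}e$, where $\mathcal R$ is as in Lemma 2 with $\vartheta=M^{-2}$ and $\alpha=2C_2+\kappa^2\Lambda^2$. So $PR(x)\ge PR(0)+1/2$ for $\|x\|\ge1/2$, which completes the check of Assumptions 1–3. When $s_T<4$,
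$$\|\nabla_xPR\|\ge\frac{\mu}{4M^2\delta}=2\epsilon.\qquad∎$$

### C.4 Proof of Theorem 2

Use the instance of Lemma 5 with random frames. Replacing samples from $D$ by samples from $\widetilde D$ changes the success probability by at most $N^{-9}$.

Let $D_j(x)$ be the Gaussian law obtained by substituting the $j$-truncated functions into (7). The resulting matrix is a sum of squares, so this law is well defined. It satisfies the hypothesis of Lemma 3 for $\widetilde D$. Moreover, it depends on $v_j$ only through the scalar $p_j=\langle v_j,w\rangle$ inside $a_1$.

Take stages of $L=\lfloor\beta^2d_w/2^{11}\rfloor$ decisions. Fix $j$, and condition on the frame $(u_i)$, on $v_{<j}$, and on the random seeds of the learner and the simulator. Then $v_j$ is uniform on the unit sphere of $H=\{v_1,\dots,v_{j-1}\}^\perp$, and $\dim H\ge d_w/2$. Stage $j$ is a deterministic procedure making at most $L$ adaptive linear measurements of $v_j$. We count the output as a measurement if it falls in this stage.

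Project the measured vectors onto $H$ and orthonormalize them in order, padding with new directions to obtain $e_1,\dots,e_L$. Given the first $i$ coordinates $\langle v_j,e_1\rangle,\dots,\langle v_j,e_i\rangle$, the rest of $v_j$ is uniform on a sphere in the orthogonal complement. By induction, $(\langle v_j,e_i\rangle)_{i\le L}$ is distributed as the first $L$ coordinates of a uniform unit vector in $H$.

The expected norm of this vector is at most $\sqrt{2L/d_w}\le\beta/32$. Opening lock $j$ forces its norm to exceed $\beta/16$. By (1), this has probability at most $2e^{-cd_w}$.

Lemma 3 now bounds the success probability of a learner with fewer than $TL$ deployments by
$$N^{-9}+2T^2L\,e^{-cd_y\delta^2}+2Te^{-cd_w}.$$
Here $T,L\le N$, $d_y\delta^2\ge\log^2N$, and $d_w\ge2T$. Since $N$ and $T$ are sufficiently large, the sum is below $1/3$. The learner therefore fails to solve the instance for some pair of frames. By (6),
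$$TL\ge\frac{c\,r\,\epsilon^{-2}}{\Lambda^8}\ge\frac{c'\,r\,\epsilon^{-2}}{\log^4N}.\qquad∎$$

### C.5 Lower bounds in Theorem 3

**The instance.** Take $k=1$, $\delta=4\epsilon/\mu$, $M=1/\delta$, $d_w=\lfloor d/3\rfloor$ and $d_y=d-1-d_w$. Put
$$f=Q+\psi,\qquad\Psi(t,w,y)=\int_0^tf(t',w,y)\,\mathrm dt'.$$
By (F2) and (F3), we have $\|\nabla^2f\|\le C_2$, $\|\nabla\Psi\|\le C\delta^{-2}$ and $\|\nabla^2\Psi\|\le C\delta^{-1}$ for $x\in\mathcal X$. For $\gamma\sim\mathcal N(0,I_d)$ and a large constant $\kappa$, the function
$$\Phi_\gamma(x)=\frac\kappa2\|x\|^2+\delta^3\Psi(x/\delta)+\frac{\langle\gamma,x\rangle}{\sqrt d}$$
is convex with bounded Hessian. Its conjugate cost, as in Lemma 5, produces
$$D(x)=\mathcal N(\kappa x+\delta^2\nabla\Psi,\ I_d/d).$$

Use the affine loss $\ell(z;x)=z^{(1)}-\kappa x^{(1)}+b(x)$, where the superscript denotes the first coordinate. Then $PR=\delta^2f+b$. By Lemma 2 and the bounds above, the instance lies in $\mathcal P^{\rm aff}_{B_0}(d)$, and $\|\nabla_xPR\|\ge2\epsilon$ when $s_T<4$.

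**Samples.** Treat every sample as a separate decision, and define $D_j$ by truncation. Its mean depends on $v_j$ only through the vector
$$\delta^2\,\nabla\Big(-\beta p_j\int_0^t\phi_j\,\mathrm dt'\Big).$$
This vector has norm at most $C\delta^2$, because $\phi_j$ is supported on $\|(t,w)\|\le2$.

Compare stage $j$ with a reference run in which this vector is deleted. Given $v_{<j}$, the reference decisions are independent of $v_j$. By (1), they open lock $j$ with probability at most $2Le^{-cd}$.

For Gaussians with covariance $I_d/d$ and mean difference $\Delta$, the likelihood ratio has second moment $e^{d\|\Delta\|^2}$. By the tower property, the likelihood ratio of the whole stage has second moment at most $e^{CLd\delta^4}$ under the reference run. Cauchy–Schwarz gives
$$\mathbb P_{\rm sim}(\text{lock }j\text{ is opened in stage }j)\le\big(2L\,e^{-cd+CLd\delta^4}\big)^{1/2}.$$
Take $L=\lfloor c'\delta^{-4}\rfloor$ with $c'$ small. Since $d\ge C\epsilon^{-2}\log(1/\epsilon)$, the bound (5) is below $1/3$. Hence $TL=\Omega(\epsilon^{-6})$ samples are necessary.

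**Deployments.** Give each stage a single decision, and retain $\chi_j$ in the $j$-truncation. The resulting law equals $D(x)$ at every $j$-early decision and involves only $u_{\le j},v_{\le j}$. The $j$th decision is chosen before this law is sampled, so it depends on the frame $(u_i)$ only through $u_{<j}$.

The proof of Lemma 3 therefore applies with $L=1$ and no lock terms. A learner with fewer than $T=\Omega(\epsilon^{-2})$ deployments succeeds with probability at most $2T^2e^{-cd_y\delta^2}<1/3$, whatever its sample sizes. ∎
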